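\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\mathrm{dist}}
\begin{document}

\title{The sharp disorder threshold for global synchronization of\\
linear Integrate and Fire oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much frequency disorder a large population of linear Integrate and Fire
oscillators can bear and still synchronize from every initial state. The $N$ oscillators are coupled
all to all by instantaneous additive pulses of strength $\alpha/N$, with absorption and with
$0<\alpha<1$ fixed. Their free periods are independent and uniform in an interval of width $D$
centered at one. We prove that, with probability tending to one, the population synchronizes from
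every initial state if and only if no two consecutive periods differ by more than one pulse. The
probability of this event is $\exp(-Ne^{-\alpha/D})+o(1)$, so the critical width is asymptotic to
$\alpha/\log N$. The synchronized state itself can survive up to the much larger width $\alpha$.
Between the two thresholds it competes with attracting periodic states in which two families of groups
fire at different rates. This disproves the claim that Bottani's locking condition ensures
synchronization from all initial states. We prove that the claim does hold, for generic periods, in
the limit of weak coupling at fixed $N$.
\end{abstract}

\section{Introduction}
\label{introduction}

Pacemaker cells, fireflies and neurons can act in unison although their natural rhythms differ.
The simplest description of such populations is by Integrate and Fire (IF) oscillators, which charge
up to a threshold, fire a pulse and start again. Peskin \cite{Peskin} made two conjectures about his
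model of the cardiac pacemaker: identical oscillators synchronize from arbitrary initial conditions,
and they still do so when they are not quite identical. The second conjecture raises a quantitative
question. How different may the oscillators of a large population be?

Most rigorous work concerns identical oscillators. Mirollo and Strogatz \cite{MS} proved the first
conjecture for leaky oscillators and almost all initial states. Continuum limits are analyzed in
\cite{Mauroy,Carrillo}, and the basin of synchrony of linear oscillators in \cite{OKeeffe}. For
unequal oscillators, Senn and Urbanczik \cite{SU} proved that non-leaky networks generically
synchronize from all initial states if their frequencies, thresholds and couplings are close enough.
Akhmet \cite{Akhmet} obtained perturbative results for nonlinear oscillators. These are sufficient
conditions. We know of no earlier result that locates the point at which a large disordered
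population of IF oscillators ceases to synchronize from all initial states.

An answer was proposed by Bottani \cite{Bottani}, following his letter \cite{BottaniPRL}, for linear
oscillators with free periods $\theta_1<\dots<\theta_N$ and pulse strength $\delta$. He observed that
the population can keep firing in a single avalanche exactly when the \emph{locking condition}
\begin{equation}
\theta_{r+1}-\theta_1\le r\delta,\qquad r=1,\dots,N-1,
\tag{L}
\end{equation}
holds. He then argued from a first return map that any two oscillators drift until they fire
together, so that (L) should give synchronization from every initial state. For $\delta=\alpha/N$
this would allow a spread of periods independent of $N$. The return map, however, leaves out the
pulses that an oscillator loses when it shares an avalanche with a third one.

In this article we show that these lost pulses change the answer. For random periods and large $N$
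the right criterion is the \emph{chain condition}
\begin{equation}
\theta_{r+1}-\theta_r\le\delta,\qquad r=1,\dots,N-1.
\tag{C}
\end{equation}
For every $N$ and generic periods, (C) implies synchronization from every initial state
(Theorem~\ref{thm:suff}). Our main result is the converse in Bottani's random model
(Theorem~\ref{thm:main}). Fix $0<\alpha<1$, let $\delta=\alpha/N$, and draw the periods uniformly from
an interval of width $D$ centered at one. Outside an event of vanishing probability, a single violation of (C)
among the $N-1$ spacings then produces an open set of initial states that never synchronize.
Synchronization from all initial states is therefore lost at $D\sim\alpha/\log N$, whereas (L) has its
threshold at $D=\alpha$. The theorem asserts that the competing basins exist. It does not estimate
their volume.

Section~\ref{given} treats given periods. It contains the sufficient conditions and a family of
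resonant periodic orbits. Section~\ref{random} treats random periods, and section~\ref{conclusion}
discusses the results. The probabilistic estimates and the combinatorial construction used in
section~\ref{random} are proved in two appendices.

\subsection{Model}

We use the model with a distribution of frequencies of \cite[section 3.1]{Bottani}. There are
$N\ge2$ oscillators with thresholds $0<\theta_1<\dots<\theta_N$ and states $E_i\in[0,\theta_i)$.

\begin{enumerate}
\item Between firings $dE_i/dt=1$. Thus $\theta_i$ is also the free period of oscillator $i$.
\item An oscillator that reaches or exceeds its threshold fires. This adds $\delta$ to the states of
the others, which may fire in turn. The whole cascade is instantaneous and is called an
\emph{avalanche}.
\item An oscillator that has fired stays at zero until the avalanche ends (absorption).
\end{enumerate}

An initial state \emph{synchronizes} if all its avalanches, from some rank on, contain all $N$
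oscillators. The population is \emph{globally synchronizing} if every initial state synchronizes.
After a complete avalanche all states vanish, and the next avalanche is complete if and only if (L)
holds. So no state synchronizes when (L) fails.

We call the thresholds \emph{generic} if
\[
\gamma=\min_{i\ne j}\dist(\theta_i-\theta_j,\delta\mathbb Z)>0 .
\]

\section{Oscillators with given frequencies}
\label{given}

\subsection{Groups and avalanches}

\paragraph{Locked sets.}
A set $G$ of oscillators with thresholds $t_0<t_1<\dots$ is \emph{locked} if $t_r\le t_0+r\delta$ for
all $r$. We write
\[
a(G)=t_0,\qquad w(G)=|G|\delta,\qquad b(G)=a(G)+w(G),
\]
and call $w(G)$ the \emph{weight} and $[a(G),b(G)]$ the \emph{range} of $G$. The range of a locked
set contains $[\theta_i,\theta_i+\delta]$ for each member $i$.

\begin{lemma}\label{lem:locked}
(a) If the members of a locked set have equal states, they fire in the same avalanches forever.
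(b) The union of two disjoint locked sets with intersecting ranges is locked.
\end{lemma}

\begin{proof}
(a) The member with threshold $t_0$ fires no later than the others. Once it has fired, the pulses of
the first $r$ members bring the next one to at least $t_0+r\delta\ge t_r$. So all fire and are reset
together.

(b) Let $a(G)<a(H)\le b(G)$. List the thresholds of $G$ in increasing order, then those of $H$. The
entry of rank $r=0,1,\dots$ is at most $a(G)+r\delta$, and this remains true after sorting.
\end{proof}

\paragraph{The input clock.}
Let $U$ be the elapsed time plus $\delta$ times the number of firings so far. (Related changes of
time are used for mean-field equations, see \cite{Carrillo}.) An avalanche $A$ occupies a closed
interval of length $w(A)=|A|\delta$ on the $U$ axis, and different avalanches occupy disjoint
intervals. We call the right endpoint the \emph{end} of the avalanche.

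A locked set $G$ reset at the end $e$ has state $U-e$. It fires next in the avalanche $A$ whose
interval contains its \emph{due point} $e+a(G)$. The pulses of $G$ itself are added after this point
has been reached. Hence the end $e'$ of $A$ satisfies
\begin{equation}
b(G)\le e'-e\le a(G)+w(A).
\label{cycle}
\end{equation}
We call $e'-e$ a \emph{cycle} of $G$. It equals $b(G)$ if $G$ fires alone, and it always lies between
$\theta_1$ and
\[
\tau=\theta_N+N\delta .
\]

\subsection{Conditions for synchronization}

The next theorem makes rigorous the growth of locked groups described in \cite{Bottani}. It is of
the same kind as the result of \cite{SU}, which allows more types of heterogeneity. Note that part (a)
restricts only the differences between neighboring thresholds.

\begin{theorem}\label{thm:suff}
Let the thresholds be generic.
\begin{itemize}
\item[(a)] If {\rm (C)} holds, every initial state synchronizes within time $2N^4\tau^2/\gamma$.
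\item[(b)] If {\rm (L)} holds and $\gamma>N^4\delta^2/\theta_1$, every initial state synchronizes.
\end{itemize}
\end{theorem}

\begin{proof}
We maintain a partition of the population into \emph{groups}, beginning with single oscillators.
After each avalanche, as long as two groups that took part in it have intersecting ranges, we replace
them by their union. By Lemma~\ref{lem:locked} each group is locked and always fires as a whole. At
most $N-1$ avalanches cause a merger, and the population is synchronized when one group remains.

It suffices to bound the length of a stretch of avalanches without mergers in which there are
$m\ge2$ groups. In such a stretch, groups that share an avalanche have disjoint ranges. Write the
stretch as a word, listing the groups of each avalanche by increasing $a$. Every group appears within
clock time $\tau$. Let $\mathcal W$ be the part of the word that follows the first avalanche by which
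all have appeared.

\medskip\noindent\emph{Step 1: order of the firings.}
Let $G\ne H$, and suppose that $a(G)<a(H)$ or that their ranges intersect. We claim that $G$ occurs
between any two occurrences of $H$ in $\mathcal W$.

Take an occurrence of $H$, with end $e_H$, and the last occurrence of $G$ before it, with end
$e_G\le e_H$. If $a(G)<a(H)$, then $e_G+a(G)<e_H+a(H)$. If the ranges intersect, the two avalanches
are different, so $e_H\ge e_G+w(H)$ and
\[
e_H+a(H)\ge e_G+b(H)\ge e_G+a(G).
\]
In both cases the next avalanche of $G$ is no later than that of $H$. If the two coincide, the ranges
are disjoint, so $a(G)<a(H)$ and $G$ is listed first. This proves the claim. In particular, groups
with intersecting ranges alternate in $\mathcal W$.

\medskip\noindent\emph{Step 2: every shared avalanche is an overtaking.}
Consider an avalanche $A$ of $\mathcal W$ that contains several groups. Let $G$ be the first and $H$
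the last of them, and let $e_G,e_H$ be the ends of their previous avalanches. The ranges of the groups
in $A$ are disjoint, so $a(G)+w(A)<b(H)$. By (\ref{cycle}),
\[
e_H+b(H)\le e_G+a(G)+w(A),
\]
and therefore $e_H<e_G$. So $G$ has now occurred twice with no $H$ in between.

Take an initial segment of $\mathcal W$ made of whole avalanches. Let $c_G$ count the occurrences of
$G$ in it, and let $s$ count its shared avalanches. If $a(G)<a(H)$, the subword formed by these two
letters has no factor $HH$, and so it has at most $c_G-c_H+1$ factors $GG$. Each shared avalanche
gives its own such factor, unless its first group is appearing in $\mathcal W$ for the first time.
Hence
\begin{equation}
s\le m+\sum_{a(G)<a(H)}(c_G-c_H+1).
\label{shared}
\end{equation}

\medskip\noindent\emph{Step 3: drift.}
Condition (L) holds in both parts of the theorem. If $G$ is the group of oscillator $1$, then (L)
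puts at least $|G|+1$ thresholds in its range. So there are two groups $X,Y$ with intersecting ranges.
By genericity we may suppose $b(X)\le b(Y)-\gamma$.

End the segment with the $(q+1)$-th avalanche of $X$, and let $e_0<\dots<e_q$ be the ends of these
avalanches. The group $Y$ fires $q$ times between them, so (\ref{cycle}) gives
\[
(q-1)\,b(Y)\le e_q-e_0\le q\,b(X)+N\delta s .
\]
It follows that
\begin{equation}
q\gamma\le\tau+N\delta s .
\label{drift}
\end{equation}

Suppose (C) holds. The ranges then cover $[\theta_1,\theta_N+\delta]$ and each of them meets this
interval, so their intersection graph is connected. By Step 1, $|c_G-c_H|\le m-1$ for all $G,H$. Thus
$s\le N^3$ and $q\le(N^3+1)\tau/\gamma$. With the largest possible $q$, the stretch and the merger that
closes it take clock time at most $(q+3)\tau\le2N^3\tau^2/\gamma$. There are fewer than $N$ stretches,
and real time is at most clock time. This proves (a).

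For (b), note that the ends of the segment span a clock interval of length at most $(q+1)\tau$. All
cycles lie in $[\theta_1,\tau]$, and (L) gives $\tau-\theta_1\le2N\delta$. Hence
$c_G-c_H\le2(q+1)N\delta/\theta_1+2$. By (\ref{shared}) and (\ref{drift}),
$q\gamma\le qN^4\delta^2/\theta_1+K$ with $K$ independent of $q$. So every stretch is finite.
\end{proof}

\subsection{Resonant states}

By Step 2, groups that overtake others can be delayed again and again. We now use these delays to
keep apart groups that would merge if they ever met.

\paragraph{Three oscillators.}
Take $\delta=30$ and thresholds $80,81,115$. They are generic and satisfy (L). Start from the states
$(0,64,0)$. The avalanches are
\[
\begin{array}{c|cccccc}
\text{time}&17&50&55&70&106&110\\\hline
\text{oscillators}&2&1&3,2&1&2&3,1
\end{array}
\]
and at time $110$ the states are again $(0,64,0)$. Oscillator $3$ resets the other two in turn, so
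they never fire together. The next proposition, with $n=2$ and $p=1$, shows that this orbit attracts
an open set. Thus (L) does not imply global synchronization.

\paragraph{Two families of groups.}
In a large population we shall need many slow groups, and they too must be kept apart. In the orbit
below, one slow group resets all the fast groups, and the fast groups reset the remaining slow ones.

Let the population be partitioned into locked sets $F_0,\dots,F_{n-1}$ (fast) and
$S_0,\dots,S_{p-1}$ (slow), with $p\ge1$ and $n\ge2p$. Put
\begin{gather*}
x=a(S_0),\qquad v=w(S_0),\qquad w_+=\sum_jw(S_j),\\
\varepsilon_i=x-b(F_i),\qquad \varepsilon=n\max_i\varepsilon_i,\qquad \sigma_j=b(S_j)-b(S_0),\\
d_i=x-N\delta+2w_+-nv-(n+1)\varepsilon_i .
\end{gather*}

\begin{proposition}\label{prop:orbit}
Suppose that the thresholds are generic and that
\begin{align}
&\varepsilon<v,\qquad \varepsilon_i>0,\qquad 0<d_i<v &&(0\le i<n),\label{H1}\\
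&w(S_j)<v-\varepsilon,\qquad \varepsilon<\sigma_j<\min_iw(F_i)-\varepsilon &&(1\le j<p).\label{H2}
\end{align}
Then there is a periodic orbit on which each fast group fires $n+1$ times and each slow group $n$
times per period, and no avalanche is complete. A nonempty open set of initial states reaches this
orbit in finite time.
\end{proposition}

\begin{proof}
\emph{The schedule.}
For $0\le r\le n$ let $h_r=w(S_j)$ if $r=2j$ with $j<p$, and $h_r=0$ otherwise. Put
\[
T=x+v-N\delta,\qquad z_r(i)=\sum_{u=1}^r(v-h_{u-1}-h_u+\varepsilon_i),
\]
with $i$ read modulo $n$. For $c\in\mathbb Z$ and $0\le r\le n$ we schedule an avalanche $(c,r)$ at the
real time $cT-z_r(c-r)$. It consists of $F_{c-r}$, together with $S_j$ if $r=2j$ and $j<p$.

We have $z_0=0$ and $z_1(i)=\varepsilon_i>0$. For $r\ge2$ we have $v-h_{r-1}-h_r>\varepsilon$, so
$z_r(i)>z_{r-1}(i')$ for all $i,i'$. Finally,
\[
z_n(i)=(n+1)v-2w_++n\varepsilon_i=T-d_i-\varepsilon_i<T .
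\]
The scheduled times therefore increase strictly in the order
\[
\dots,\ (c,n),\ (c,n-1),\ \dots,\ (c,0),\ (c+1,n),\ \dots
\]
Any $n$ consecutive avalanches contain each fast group once. Any $n+1$ consecutive avalanches
contain each slow group once. These two facts give the pulses that a group receives between two of
its firings, as listed in Table~\ref{table}.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|lllll|}
\hline
&{\bf Successive firings}&{\bf Time elapsed}&{\bf Pulses received}&{\bf Shortfall}\\
\hline
$F_i$&$(c,r-1),\,(c+1,r)$&$T-v-\varepsilon_i+h_{r-1}+h_r$&$N\delta-w(F_i)-h_{r-1}-h_r$&$0$\\
$F_i$&$(c,n),\,(c,0)$&$T-d_i-\varepsilon_i$&$N\delta-w(F_i)-v$&$d_i$\\
$S_j$&$(c,2j),\,(c+1,2j)$&$T-\Delta$&$N\delta-w(S_j)$&$\sigma_j+\Delta$\\
\hline
\end{tabular}
\caption{\sl Charge gathered between successive firings. In the first row $1\le r\le n$. In the last
row $\Delta=2j(\varepsilon_{c+1-2j}-\varepsilon_{c-2j})$, so $|\Delta|\le\varepsilon$. The shortfall of a
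group $G$ is $a(G)$ minus the sum of the two preceding columns.}
\label{table}
\end{table}

\emph{The schedule is an orbit.}
Each avalanche has exactly one group with zero shortfall, which we call its trigger. It is $S_0$ if
$r=0$ and the fast group otherwise. If there is a second group, then by (\ref{H1}) and (\ref{H2}) its
shortfall is positive and less than the weight of the trigger. So both groups fire completely.

Any other group $G$ stays strictly below $a(G)$, even after the pulse. Indeed its state goes on
increasing for a positive time, and it is still at most $a(G)$ just before its own next scheduled
avalanche. The schedule is thus an orbit of period $nT$. Since $n\ge2$, no avalanche is complete.

\emph{Attraction.}
We use the non-expansiveness familiar from min-plus recursions \cite{BCOQ}. Between avalanches, let
$u_0\le u_1\le\dots$ be the ordered due points $U+\theta_i-E_i$ of the individual oscillators. The next
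avalanche consists of the first $q$ of them, where $q$ is the least index with $u_q-u_0>q\delta$. Its
end is $u_0+q\delta$.

On our orbit $u_0<u_1$, and $u_r-u_0<r\delta$ for $1\le r<q$. This follows from genericity and the
strict bounds on the shortfalls. By periodicity, all the inequalities that determine the avalanches
hold with a common positive margin.

Change all due points by at most a sufficiently small $\zeta$. The next avalanche then has the same
members and the same trigger, and its end moves by at most $\zeta$. The new due points are therefore
again within $\zeta$ of those of the orbit. By induction all avalanches keep their members and their
triggers.

After every oscillator has fired once, the displacement of an end equals the displacement of the
previous end of its trigger. Following triggers backwards leads in at most $n$ steps to an avalanche of
$S_0$, and $S_0$ triggers all its own avalanches. So after a finite time all ends have the same
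displacement, and the perturbed solution lies on the orbit.
\end{proof}

\section{Oscillators with random frequencies}
\label{random}

Let $\delta=\alpha/N$, and let the thresholds be $N$ independent uniform points of
$[1-D/2,1+D/2]$, with $0<D<2$. They are almost surely generic. The mean number of thresholds in an
interval of length $\delta$ is
\[
\lambda=\alpha/D .
\]
Let $\pi(\lambda)$ be the largest solution of $\pi=1-e^{-\lambda\pi}$. This is the survival probability of
a Poisson branching process of mean $\lambda$. It is continuous, and it is positive exactly when
$\lambda>1$.

\begin{theorem}\label{thm:main}
Fix $0<\alpha<1$. As $N\to\infty$, with probability $1-o(1)$ uniformly in $D$, one of the following
holds.
\begin{itemize}
\item[(i)] {\rm (C)} holds, and every initial state synchronizes.
\item[(ii)] {\rm (L)} holds and {\rm (C)} fails. One nonempty open set of initial states synchronizes,
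and another reaches an unsynchronized periodic orbit of Proposition~\ref{prop:orbit}.
\item[(iii)] {\rm (L)} fails, and no initial state synchronizes.
\end{itemize}
Moreover, uniformly in $D$, condition {\rm (L)} has probability $\pi(\lambda)+o(1)$, and
\begin{equation}
\Prob(\text{the population is globally synchronizing})=\exp\big(-Ne^{-\lambda}\big)+o(1).
\label{law}
\end{equation}
Formula (\ref{law}) also holds if synchronization is required only for almost every initial state.
\end{theorem}

In particular, for $D=\alpha/(\log N+c)$ the probability (\ref{law}) tends to $\exp(-e^{-c})$. The value
$\pi(\lambda)$ is the large $N$ limit of the locking probability computed in \cite{Bottani}.

The difficulty is to build the partition of Proposition~\ref{prop:orbit} around a single gap
$\theta_{k+1}-\theta_k>\delta$, which may exceed $\delta$ only slightly. The oscillators below the gap will
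be fast and those above it slow. The ranges of all fast groups must stop before $x=\theta_{k+1}$. Such a
group has fewer than $j$ members within distance $j\delta$ of $x$, so at least about $\lambda$ fast groups
are needed. On the other hand, (\ref{H1}) fixes their number in terms of the weights of the slow groups.
We meet both demands by using about $3\lambda/4$ slow groups.

\subsection{Regular samples and good gaps}

From now on we rescale time and states so that $\delta=1$. The thresholds are then uniform in an
interval $\Omega$ of length $N/\lambda$ centered at $N/\alpha$. Let $\nu(I)$ be the number of thresholds in $I$.
Fix small constants $\beta,\kappa>0$ and suppose
\begin{equation}
1+\beta\le\lambda\le2\log N .
\label{rangeof}
\end{equation}
Constants may depend on $\alpha,\beta,\kappa$, and $c$ denotes a positive constant that may change from
line to line. Put
\[
M=\lceil\log^8N\rceil,\qquad \eta=\log^{-2}N,\qquad \ell=N^{0.1}.
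\]

A threshold $\theta$ is a \emph{starter} if $\nu([\theta,\theta+r])\ge r+1$ for $r=0,\dots,M$. The sample
is \emph{regular} if it is generic and has the following two properties.
\begin{itemize}
\item[(R1)] For every interval $I\subset\Omega$ with $|I|\ge1$,
$\big|\nu(I)-\lambda|I|\big|\le|I|^{1/2}\log^2N$. This bound is at most $\eta|I|$ when $|I|\ge M$.
\item[(R2)] For every interval $I\subset\Omega$ of length $\ell$ and every open arc
$J\subset\mathbb R/\mathbb Z$ of length $\eta$, some starter in $I$ lies in $J$ modulo $1$.
\end{itemize}

Define
\[
p=\max\big(1,\lfloor3\lambda/4\rfloor\big),\qquad
\psi(s)=2p+p\,\frac{1/\alpha-1+(s-1/2)/\lambda}{1-s}.
\]
For an index $k$ put $n=\lfloor\psi(k/N)\rfloor$ and $x=\theta_{k+1}$. We call $k$ \emph{admissible} if
\[
\kappa\le k/N\le1-\kappa,\qquad \dist(\psi(k/N),\mathbb Z)\ge\eta,\qquad n\ge2p,\qquad n-1\ge4\lambda/3 .
\]
These conditions do not involve the sample, and they imply $n=O(\lambda)$. An admissible index is
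\emph{good} if $x$ is a starter and
\begin{equation}
\nu\big([x-j-\eta,x)\big)\le(n-1)(j-1),\qquad j=1,\dots,M .
\label{good}
\end{equation}
The case $j=1$ says that the gap below $x$ is longer than $1+\eta$.

\begin{lemma}\label{lem:prob}
For every sufficiently small fixed $\kappa$, uniformly under (\ref{rangeof}), the sample is regular with
probability $1-o(1)$, and the probability that {\rm (C)} fails and no index is good is at most
$2\kappa+o(1)$.
\end{lemma}

\begin{lemma}\label{lem:part}
Assume (\ref{rangeof}) and let $N$ be large. If a regular sample satisfies {\rm (L)} and has a good
index, then it has a partition that satisfies the hypotheses of Proposition~\ref{prop:orbit}.
\end{lemma}

These lemmas are proved in appendices \ref{appA} and \ref{appB}.

\subsection{Proof of Theorem \ref{thm:main}}

We use the usual representation of uniform spacings. Let $\xi_0,\dots,\xi_N$ be independent exponential
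variables of mean one, with sum $\Sigma$. Then we may write
\begin{equation}
\theta_{i+1}-\theta_i=\xi_i/\lambda',\qquad \lambda'=\lambda\Sigma/N,
\label{spacings}
\end{equation}
and $|\Sigma/N-1|\le N^{-1/3}$ with probability $1-o(1)$.

Condition (C) reads $Z_N\le\lambda$, where $Z_N=(N/\Sigma)\max_{0<i<N}\xi_i$. We have
$\Prob(\max_{0<i<N}\xi_i\le\log N+y)\to\exp(-e^{-y})$, and the same limit follows for $Z_N$. This is the
classical law of the largest spacing \cite{Darling}. The limit is continuous, so
\begin{equation}
\Prob(Z_N\le y)=\exp(-Ne^{-y})+o(1)\quad\text{uniformly in }y .
\label{gumbel}
\end{equation}

Condition (L) reads $(N/\Sigma)\max_{0<r<N}(\xi_1+\dots+\xi_r)/r\le\lambda$. The left side converges in law
to $\sup_r(\xi_1+\dots+\xi_r)/r$. This supremum is at most $\lambda$ exactly when a Poisson process of rate
$\lambda$ has at least $r$ points in $[0,r]$ for every $r$. That is the survival event of a Poisson
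branching process explored one individual at a time. Since $\pi$ is continuous, (L) has probability
$\pi(\lambda)+o(1)$ uniformly in $\lambda$.

If (C) holds, Theorem~\ref{thm:suff}(a) gives (i). If (L) fails, we have (iii). If (L) holds, its
inequalities are almost surely strict, so all states close to $(\theta_1/2,\dots,\theta_1/2)$ synchronize
at their first avalanche.

It remains to bound the probability that (L) holds, (C) fails, and Proposition~\ref{prop:orbit}
applies to no partition. For $\lambda<1+\beta$ it is at most $\pi(1+\beta)+o(1)$. For $\lambda>2\log N$ it is
$o(1)$ by (\ref{gumbel}). In between it is at most $2\kappa+o(1)$ by Lemmas \ref{lem:prob} and
\ref{lem:part}. Letting $N\to\infty$ and then $\beta,\kappa\to0$ proves the alternative.

In cases (ii) and (iii) a set of initial states of positive measure fails to synchronize. Both
versions of (\ref{law}) therefore follow from (\ref{gumbel}). \qed

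\section{Conclusion}
\label{conclusion}

At fixed $0<\alpha<1$, linear IF oscillators with uniformly distributed periods have two transitions.
The synchronized state appears at $\lambda=1$, and it begins to attract every initial state at
$\lambda=\log N$. The same two values of the mean degree mark the appearance of a giant component and the
onset of connectivity in a random graph. Here the second transition is also one of connectivity,
for the intervals $[\theta_i,\theta_i+\delta]$. In particular, no fixed positive width $D$ is compatible
with global synchronization as $N\to\infty$.

The locking criterion of \cite{Bottani} is recovered in a different limit. Keep $N$ and $\lambda$ fixed
and let $\alpha\to0$. The law of $\gamma/\delta$ and the probability of (L) do not depend on $\alpha$. By
Theorem~\ref{thm:suff}(b), the probability of global synchronization then tends to that of (L). So for
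fixed $\lambda>1$ the limits of weak coupling and of large population do not commute. Taking $\alpha\to0$
first gives $\pi(\lambda)$, and taking $N\to\infty$ first gives zero.

We have not estimated the volume of the basins of the resonant orbits, and it may be very small.
Our results are therefore compatible with the synchronization from random phases seen in the
simulations of \cite{Bottani}. Whether (L) suffices for most initial states at fixed $\alpha$ and large
$N$ is not settled here.

\appendix

\section{Existence of a good gap}
\label{appA}

We prove Lemma~\ref{lem:prob}.

\paragraph{Regularity.}
The count $\nu(I)$ is binomial with mean $\lambda|I|\le2|I|\log N$. By Bernstein's inequality it deviates
from its mean by more than $\frac14(|I|+1)^{1/2}\log^2N$ with probability at most $2\exp(-c\log^2N)$.
Apply this to the $O(N^2)$ intervals with endpoints on a unit grid of $\Omega$. Approximating any other
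interval from inside and from outside gives (R1).

For (R2), first replace the sample by a Poisson process of rate $\lambda$ on $\Omega$. It is enough to
treat a fixed family of $O(N)$ intervals of length $\ell/2$ and $O(1/\eta)$ arcs of length $\eta/3$. Cut
one such interval into cells of length $M+3$. In the first two units of each cell choose a
subinterval that projects onto the given arc.

This subinterval contains a point with probability at least $\eta/4$. By the strong Markov property,
its first point is a starter with probability at least $\pi(1+\beta)$. The cells are independent, so
they all fail with probability at most $\exp(-N^{0.05})$. Conditioning the process to have $N$ points
multiplies probabilities by at most $O(\sqrt N)$. A union bound gives (R2).

\paragraph{Admissible indices.}
On $[\kappa,1-\kappa]$ the derivative
\[
\psi'(s)=p\,\frac{1/\alpha-1+1/(2\lambda)}{(1-s)^2}
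\]
lies between two positive multiples of $p$. So only $O(\eta N+p)=o(N)$ indices in this range have
$\dist(\psi(k/N),\mathbb Z)<\eta$.

Take $\kappa\le\min(1/4,(1/\alpha-1)/36)$. For $s\in[1-2\kappa,1-\kappa]$ we have $\psi(s)\ge20p$. Since
$p\ge3\lambda/8$, there are always at least $cN$ admissible indices.

If $\lambda>\frac14\log N$ and $N$ is large, then $\psi\ge2p$ on all of $[\kappa,1-\kappa]$, because $\alpha<1$.
Also $2p-1\ge4\lambda/3$. In this case the admissible indices form a fraction $1-2\kappa-o(1)$ of all
indices.

\paragraph{A local event.}
Let $R=\lceil\log^{10}N\rceil$. For admissible $k$, let $A_k$ be the event
\begin{align*}
\xi_{k-1}+\dots+\xi_{k-r}&\ge4r/5&&(\lambda\le r\le R),\\
\xi_{k+1}+\dots+\xi_{k+r}&\le(1+\lambda)r/2&&(1\le r\le R).
\end{align*}
It is independent of $\xi_k$. A random walk with positive drift stays nonnegative with positive
probability, so $\Prob(A_k)\ge c$. By the strong law of large numbers, $\Prob(A_k)\to1$ as
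$\lambda\to\infty$.

Suppose that $|\Sigma/N-1|\le N^{-1/3}$, that $A_k$ holds, and that $\theta_{k+1}-\theta_k>1+\eta$. We claim
that $k$ is good. Since $(1+\lambda)/2\le\lambda'$, the second line of $A_k$ and (\ref{spacings}) show that $x$
is a starter. For $2\le j\le M$, the number $r=(n-1)(j-1)$ lies in $[\lambda,R]$, and the first line gives
\[
x-\theta_{k-r}>1+\eta+\frac{16\lambda}{15\lambda'}(j-1)\ge j+\eta .
\]
This is (\ref{good}).

\paragraph{Many gaps: $\lambda\le\frac14\log N$.}
Choose at least $cN/R$ admissible indices at mutual distances greater than $2R$. The events
$A_k\cap\{\xi_k>2\lambda\}$ are independent, and each has probability at least $cN^{-1/2}$. With probability
$1-o(1)$ one of them occurs and gives a good index.

\paragraph{Few gaps: $\lambda>\frac14\log N$.}
Let $k$ be the index of the largest of $\xi_1,\dots,\xi_{N-1}$. It is uniformly distributed, so it is
admissible with probability $1-2\kappa-o(1)$.

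Fix $y>0$. The probability that $\xi_k<\log N-y$ tends to $\exp(-e^y)$. The probability that some
admissible $i$ has $\xi_i\ge\log N-y$ while $A_i$ fails is at most $e^y\cdot o(1)$, by independence and a
union bound. Finally, $\lambda\eta\to0$, so (\ref{gumbel}) gives
\[
\Prob(1<\theta_{k+1}-\theta_k\le1+\eta)=\Prob(\lambda<Z_N\le\lambda+\lambda\eta)=o(1).
\]
Outside an event of probability $2\kappa+\exp(-e^y)+o(1)$, either (C) holds or $k$ is good. Since $y$ is
arbitrary, the lemma follows. \qed

\section{Construction of the groups}
\label{appB}

We prove Lemma~\ref{lem:part}. We first reduce the construction of locked sets to a count.

\begin{lemma}\label{lem:hall}
Let $V$ be a set of oscillators. Let $a_0<\dots<a_{m-1}$ be thresholds of members of $V$, and let
$N_0,\dots,N_{m-1}$ be positive integers with sum $|V|$. Call the intervals $[a_j,a_j+r]$,
$r=0,\dots,N_j-1$, the \emph{seats} of $j$. Let $Q_h(t)$ be the number of seats contained in $[a_h,t]$.

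If $V$ has at least $Q_h(t)$ thresholds in $[a_h,t]$ for all $h$ and all $t\ge a_h$, then $V$ splits
into locked sets with sizes $N_j$ and smallest thresholds $a_j$.
\end{lemma}

\begin{proof}
The union of any family of seats is a disjoint union of intervals of the form $[a_h,t]$. By
hypothesis it contains at least as many thresholds of $V$ as the family has seats. By Hall's marriage
theorem \cite{Hall}, each seat can be given its own oscillator, with threshold in that seat. This
uses all of $V$. The oscillators on the seats of $j$ form the required locked set.
\end{proof}

Let $k$ be a good index, and let $x,n,p$ be as in section~\ref{random}. In both applications below the
$a_j$ are starters at mutual distances greater than $M$. The inequality of Lemma~\ref{lem:hall} is
then automatic for $t-a_h\le M$, so we check it only for $t-a_h>M$.

\paragraph{Slow groups.}
Take $V=\{k+1,\dots,N\}$ and $a_0=x$. For $1\le j<p$, use (R2) to choose a starter
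$a_j\in[x+jN^{0.3},\,x+jN^{0.3}+\ell]$. Take the sizes
\[
N_0=v,\qquad N_j=v-\lfloor a_j-x-N^{0.2}\rfloor+\iota_j\quad(1\le j<p).
\]
By division with remainder, the integer $v$ and the $\iota_j\in\{0,1\}$ can be chosen so that the sizes
add up to $N-k$. Then, for $j\ge1$,
\begin{equation}
v=\frac{N-k}{p}+O(N^{0.31}),\qquad v-N_j\ge\tfrac12N^{0.3},\qquad N^{0.2}\le\sigma_j\le N^{0.2}+2,
\label{slow}
\end{equation}
where $\sigma_j=a_j+N_j-x-v$.

We have $\lambda-p\ge\min(\beta,1/4)$. So for $t\in\Omega$ with $t-a_h>M$, (R1) gives
\[
\nu([a_h,t])\ge(\lambda-\eta)(t-a_h)\ge p\,(t-a_h+1)\ge Q_h(t).
\]
Now let $t$ lie beyond $\Omega$. The case $h=0$ is trivial. For $h\ge1$, the interval $[a_h,t]$ misses only
$O(N^{0.31})$ thresholds of $V$, while none of the $v$ seats of $0$ is contained in it. So
Lemma~\ref{lem:hall} applies and gives $S_0,\dots,S_{p-1}$.

\paragraph{Fast groups: choice of the sizes.}
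Now take $V=\{1,\dots,k\}$, and reuse the letters $a_j,N_j$. Put $W=x-\theta_1$ and $\mu=k/W$. By (R1),
\[
k=\lambda W+O(N^{0.6}),\qquad W\ge cN/\log N,\qquad \mu=\lambda+o(1).
\]
Since $1<\mu<n$, there is $\rho\in(0,1)$ with
\[
1+\rho+\dots+\rho^{n-1}=\mu .
\]
We have $\rho\ge1-1/\mu$ and $n=O(\lambda)$, so $\rho^n\ge c$. We also have
$\mu\ge n\rho^n\ge n(1-n(1-\rho))$ and $\mu\le4n/5$, so $1-\rho\ge1/(5n)$. The points $x-W\rho^j$,
$0\le j<n$, are therefore at least $cN/\log^2N$ apart and at least $cW$ below $x$.

Let $a_0=\theta_1$, which is a starter by (L). For $1\le j<n$, use (R2) to choose a starter
\[
a_j\in[x-W\rho^j-2\ell,\ x-W\rho^j-\ell]
\]
such that the fractional part of $x-a_j$ lies in $(0,\eta)$. Put $N_j=\lfloor x-a_j\rfloor$ for $j\ge1$,
and $N_0=k-\sum_{j\ge1}N_j$. Since $k=W\sum_{j<n}\rho^j$, the numbers $\varepsilon_j=x-a_j-N_j$ satisfy
\begin{equation}
0<\varepsilon_j<\eta\quad(j\ge1),\qquad 0<\varepsilon_0=\sum_{j\ge1}(N_j-W\rho^j)\le2n\ell .
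\label{fast}
\end{equation}
All the sizes are at least $cW$.

\paragraph{Fast groups: the count.}
All seats and all thresholds of $V$ lie below $x$, so it is enough to consider $t<x$. The function
\[
f_h(t)=\lambda(t-a_h)-\sum_{j\ge h}\max(t-a_j,0)
\]
is concave and vanishes at $a_h$. For $t-a_h>M$, (R1) gives
\[
\nu([a_h,t])-Q_h(t)\ge f_h(t)-n-\eta\,(t-a_h).
\]
The required inequality thus holds wherever $f_h(t)\ge c\,(t-a_h)$.

For $h\ge1$,
\[
f_h(x)=W\Big(\mu\rho^h-\sum_{j=h}^{n-1}\rho^j\Big)+O(N^{0.6})\ge W\rho^n-O(N^{0.6})\ge cW .
\]
By concavity, $f_h(t)\ge c\,(t-a_h)$ on $[a_h,x]$.

For $h=0$ we have $f_0(x)=O(N^{0.6})$. On $[a_{n-1},x]$, which has length at least $cW$, the slope of
$f_0$ is $\lambda-n\le-1$. Hence $f_0(a_{n-1})\ge cW$, and concavity settles the range $t\le a_{n-1}$.

There remains the case $h=0$ with $a_{n-1}<t<x$. There are $k$ seats and $k$ oscillators, so we must
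show that at least $\nu((t,x))$ seats end to the right of $t$. Let $q\ge0$ be the integer with
$q-1+\eta<x-t\le q+\eta$. If $q\le1$, then $\nu((t,x))=0$ by (\ref{good}).

If $q\ge2$, each $j\ge1$ has seats ending at the points $x-\varepsilon_j-i$ for $i=1,\dots,q-1$, and these
points all exceed $t$. This gives $(n-1)(q-1)$ seats. On the other hand,
\[
\nu((t,x))\le\nu([x-q-\eta,x))\le(n-1)(q-1).
\]
The last inequality is (\ref{good}) for $q\le M$. For $q>M$ it follows from (R1) and
$n-1\ge4\lambda/3$. So Lemma~\ref{lem:hall} applies and gives $F_0,\dots,F_{n-1}$.

\paragraph{The hypotheses of Proposition \ref{prop:orbit}.}
Admissibility gives $n\ge2p$. By (\ref{fast}) all $\varepsilon_i$ are positive, and
$\varepsilon\le2n^2\ell=o(N^{0.2})$. All groups have weight at least $cN/\log N$. Together with (\ref{slow}),
this gives $\varepsilon<v$ and (\ref{H2}).

Finally, let $s=k/N$. By (R1),
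\[
x=N\big(1/\alpha+(s-1/2)/\lambda\big)+O(N^{0.6}).
\]
Using $w_+=N-k$ and (\ref{slow}), we obtain
\[
\frac{d_i}{v}=\frac{x-N+2(N-k)-(n+1)\varepsilon_i}{v}-n=\psi(s)-n+O(N^{-0.3}).
\]
By admissibility $\psi(s)-n\in[\eta,1-\eta]$, so $0<d_i<v$. This completes (\ref{H1}). \qed

\begin{thebibliography}{99}

\bibitem{Peskin} C. S. Peskin, \emph{Mathematical Aspects of Heart Physiology} (Courant Institute,
New York, 1975), pp. 268--278.

\bibitem{MS} R. E. Mirollo and S. H. Strogatz, Synchronization of pulse-coupled biological
oscillators, SIAM J. Appl. Math. {\bf 50}, 1645 (1990).

\bibitem{Mauroy} A. Mauroy and R. Sepulchre, Global analysis of a continuum model for monotone
pulse-coupled oscillators, arXiv:1102.4511.

\bibitem{Carrillo} J. A. Carrillo, X. Dou, P. Roux and Z. Zhou, Classical solutions of a mean field
system for pulse-coupled oscillators: long time asymptotics versus blowup, arXiv:2404.13703.

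\bibitem{OKeeffe} K. P. O'Keeffe, Arithmetic of the sync basin for pulse-coupled oscillators,
arXiv:2609.01668.

\bibitem{SU} W. Senn and R. Urbanczik, Similar nonleaky integrate-and-fire neurons with instantaneous
couplings always synchronize, SIAM J. Appl. Math. {\bf 61}, 1143 (2000).

\bibitem{Akhmet} M. Akhmet, Analysis of biological integrate-and-fire oscillators, arXiv:1011.5632.

\bibitem{Bottani} S. Bottani, Synchronization of Integrate and Fire oscillators with global
coupling, Phys. Rev. E {\bf 54}, 2334 (1996), arXiv:cond-mat/9607056.

\bibitem{BottaniPRL} S. Bottani, Pulse-coupled relaxation oscillators: from biological
synchronization to self-organized criticality, Phys. Rev. Lett. {\bf 74}, 4189 (1995).

\bibitem{BCOQ} F. Baccelli, G. Cohen, G. J. Olsder and J.-P. Quadrat, \emph{Synchronization and
Linearity} (Wiley, 1992).

\bibitem{Darling} D. A. Darling, On a class of problems related to the random division of an
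interval, Ann. Math. Statist. {\bf 24}, 239 (1953).

\bibitem{Hall} P. Hall, On representatives of subsets, J. London Math. Soc. {\bf 10}, 26 (1935).

\end{thebibliography}

\end{document}
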